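\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\bx}{\mathbf{x}}

\title{How Small Can an MLP Version of KAN Be?\\
A Direct-Sum Theorem for Stable Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The splines of a Kolmogorov-Arnold Network (KAN) can be rewritten with powers of ReLU, as in PowerMLP, but the resulting network is much wider.
Parameter counting leaves room for a far smaller one, since $N$ neurons can carry about $N^2$ weights.
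We prove that a stable method cannot use most of these weights.
Here a method is stable if the function it returns depends on the target with a fixed Lipschitz constant in $L^2$.
Consider KAN layers with $n$ inputs, $m$ outputs and grid size $G$, where edges may have different grids.
When $G$ exceeds a constant, stable approximation with any fixed relative error below $1$ needs $\Omega(n\sqrt{mG})$ neurons, at every depth and for all piecewise analytic activations.
Counting gives only $\Omega(\sqrt{nmG})$.
For normalized sums of $n$ univariate $s$-smooth functions, the optimal stable error with $N\ge n$ neurons is $\Theta((n/N)^{2s})$, and a PowerMLP with three hidden layers attains it.
On this class, a stable PowerMLP with $L\ge2$ dense hidden layers of equal width needs $\Omega(n/L)$ times the FLOPs that suffice for a KAN with the same small error.
Stability cannot be dropped in general, but it is not needed for exact representation, where we also obtain a direct-sum theorem for evaluating generic polynomials.
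\end{abstract}

\section{Introduction}

Network architectures are usually compared by counting parameters.
The Kolmogorov-Arnold Network (KAN) of \citet{liu} has a learnable spline on each edge, whereas an MLP has a fixed activation at each node.
\citet{qiu} used the expansion of splines in powers of ReLU to design PowerMLP, an MLP-type network that needs far fewer FLOPs than a KAN with the same number of parameters.

This saving carries over to a given task only if the MLP can be kept as small as the KAN.
The conversions of \citet{qiu} and \citet{wang} turn a KAN of width $w$ and grid size $G$ into an MLP of width about $w^2G$.
\citet{wang} note that this is necessary when each KAN layer is replaced by one hidden layer, and they leave the deep case open.

The case of one layer already shows the difficulty.
A KAN layer with $n$ inputs and $m$ outputs has about $nmG$ coefficients.
A deep network with $N$ neurons can have about $N^2$ weights, so $\sqrt{nmG}$ neurons might suffice.
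For a single spline they do.
The question is whether the $n$ inputs can \emph{share} neurons, or whether each must pay for its own.

We prove that each must pay, provided that the approximation is \emph{stable}.
This means that the map from the target to the function computed by the network is $\Lambda$-Lipschitz in $L^2$.
Depth and weights are unrestricted, and the activations may be any piecewise analytic functions.
For fixed $\Lambda$ and fixed spline order, our results are the following.

\begin{itemize}
\item \textbf{A direct-sum theorem} (Theorem \ref{th-main}, Corollary \ref{cor-kan}).
For an explicit choice of edge grids and $G$ above a constant, any fixed relative error below $1$ requires $\Omega(n\sqrt{mG})$ neurons.
For $m=1$ these are the usual uniform grids.

\item \textbf{A matching construction} (Theorem \ref{th-upper}).
For the same grids and order $k\ge2$, $O(n\sqrt{mG}+m)$ ReLU-$k$ neurons represent the splines of the layer exactly.

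\item \textbf{A bound without stability} (Theorem \ref{th-exact}).
The same order of neurons is needed to represent almost every such layer exactly.
For PowerMLP, it is also needed to approximate such a layer to arbitrary accuracy.

\item \textbf{The optimal rate, and its cost in FLOPs} (Theorem \ref{th-rate}, Corollary \ref{cor-flops}).
On normalized additive functions with $s$-smooth components, the best stable error with $N\ge n$ neurons is $\Theta((n/N)^{2s})$, with constants independent of $n$.
At small error, a stable PowerMLP with $L\ge2$ dense hidden layers of equal width therefore costs $\Omega(n/L)$ times as much as a KAN.
\end{itemize}

The obstruction comes from backpropagation.
The derivative of a network in a weight is the product of a backward signal and a forward signal.
Thus the $N^2$ derivatives are built from only $O(N)$ numbers, and their tensor powers span a small space.
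The derivatives of a KAN layer form $n$ independent blocks, and their tensor powers span a large one.
Our main technical step (Lemma \ref{lem-corr}) turns this difference in dimension into a bound on correlation, which survives a constant error.

\section{Related Work}

\noindent{\bf KAN vs.\ MLP.}
The closest works are \citet{qiu} and \citet{wang}, which give conversions in both directions.
\citet{ni} use the latter to simulate a spline KAN by a dense MLP with quadratically many parameters.
\citet{su} give conversions and count linear regions for piecewise linear KANs.
\citet{yu} compare the two architectures experimentally at equal parameters and FLOPs.
Our lower bounds allow arbitrary depth and do not tie the activation to the spline order.

\medskip\noindent{\bf Lower Bounds for Deep Networks.}
The standard tools for smoothness classes are continuous widths \citep{dhm}, stable widths \citep{cohen}, VC dimension \citep{bartlett} and entropy \citep{nagler}.
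They compare the dimension of the target class with the capacity of the weights, and so do not distinguish $n$ splines with $G$ knots from one spline with $nG$ knots.
Our notion of stability follows \citet{cohen}, but constrains only the composition of their encoder and decoder.
The sharing of neurons among features is studied under the name of superposition, for example by \citet{adler}.

\medskip\noindent{\bf Algebraic Complexity.}
\citet{ps} showed that a generic polynomial of degree $M$ takes $\Theta(\sqrt M)$ multiplications when linear operations are free.
\citet{daub} obtained a similar square-root saving for linear splines and ReLU networks.
Our construction adapts these two-level schemes.
Counting the dimension spanned by products is the method of \citet{ss}, and showing that a set escapes the image of every quadratic map is the theme of the elusive functions of \citet{raz}.
Both concern exact computation.
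We add a version that tolerates constant error.
We connect it to networks through backpropagation \citep[cf.][]{bs} and through integration by parts \citep{stein}.

\section{Preliminaries}

Unless another measure is named, $\|\cdot\|$ is the $L^2$ norm on $[0,1]^n$.
The Euclidean norm is $|\cdot|$.
Positive constants such as $c_k$ and $C_s$ depend only on their subscripts.

\subsection{Spline Function}

Let $k\ge1$ and $\sigma_k(u)=\max(0,u)^k$.
As in \citet{qiu}, the order of a spline is its degree.
A \emph{$(k,G)$-grid} is a sequence $t_{-k}<\dots<t_{G+k}$.
A \emph{$(k,G)$-spline} is a linear combination of the $G+k$ B-splines of order $k$ on this grid, whose supports are $[t_j,t_{j+k+1}]$ for $-k\le j<G$.
The \emph{uniform grid on $[a,a']$} is $t_j=a+j(a'-a)/G$.
Its B-splines are rescaled translates of
\begin{equation}\label{eq-card}
\beta_k(u)=\frac1{k!}\sum_{i=0}^{k+1}(-1)^i\binom{k+1}{i}\sigma_k(u-i),
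\end{equation}
which is supported on $[0,k+1]$.
They sum to $1$ on $[a,a']$ \citep{deboor}.

\subsection{Kolmogorov-Arnold Networks and PowerMLP}

Let $b(x)=x/(1+e^{-x})$ be the basis function.
A \emph{KAN layer} with $n$ inputs and $m$ outputs is
\[
f_q(x)=\sum_{p=1}^n\big(u_{q,p}\,b(x_p)+\mathrm{spline}_{q,p}(x_p)\big),\qquad 1\le q\le m.
\]
Each edge may have its own grid, as in the conversions cited above.

\begin{definition}[The Space $\cS_{n,m,k,G}$]
$\cS_{n,m,k,G}$ is the linear space of KAN layers on $[0,1]^n$ in which $u_{q,p}=0$ and edge $(q,p)$ uses the uniform $(k,G)$-grid on $[(q-1)/m,\,q/m]$.
\end{definition}

A \emph{$k$-order PowerMLP} with $L$ hidden layers composes $L$ maps $x\mapsto\alpha b(x)+\sigma_k(\omega x+\gamma)$ and a final affine map.
Here $\alpha$ and $\omega$ are matrices, and $b$ and $\sigma_k$ act coordinatewise.

\section{A Direct-Sum Theorem for Neurons}\label{sec-main}

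Section \ref{sec-model} defines the networks that we compare with KAN.
Section \ref{sec-thin} isolates a property of their gradients, and Section \ref{sec-lower} derives the lower bound from it.
Section \ref{sec-upper} gives the matching construction, Section \ref{sec-exact} treats unstable methods, and Section \ref{sec-flops} compares FLOPs.
All proofs are in Appendix A.

\subsection{Networks and Stable Approximation}\label{sec-model}

A map $g$ is \emph{piecewise analytic} if there are countably many real-analytic maps, each defined on an open set, such that $g$ agrees at every point with at least one of them.
We call these maps its \emph{branches}.
Examples include $\sigma_k$, $b$, GELU, sine, floor, products, softmax, layer normalization, and splines with variable coefficients and knots.

\begin{definition}[Network]
Fix a countable dictionary of piecewise analytic \emph{gates} $g(z,\eta')$, where $z$ and $g(z,\eta')$ lie in the same space $\R^a$.
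Such a gate counts as $a$ \emph{neurons}.
A network applies finitely many gates in sequence.
For each gate, $z$ is an arbitrary affine function of the input $x\in\R^n$ and of all earlier gate outputs, and $\eta'$ is a possibly empty list of coordinates of a trainable vector $\eta\in\R^R$.
The output is an affine function of $x$ and of all gate outputs.
We write $\cN_{N,R}$ for the set of functions computed with at most $N$ neurons and $R$ such \emph{activation parameters}.
\end{definition}

The affine weights are not counted, and all skip connections are allowed.
Fixed activations correspond to $R=0$.
A PowerMLP with $L$ hidden layers of width at most $w$ lies in $\cN_{2Lw+n,\,0}$.
Our constants do not depend on the dictionary.

\begin{definition}[Stable Scheme]
A \emph{$\Lambda$-stable scheme} on a class $\mathcal F\subset L^2$ is a map $\Phi:\mathcal F\to\cN_{N,R}\cap L^2$ such that $\|\Phi(f)-\Phi(g)\|\le\Lambda\|f-g\|$ for all $f,g\in\mathcal F$.
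\end{definition}

The weights and even the architecture of $\Phi(f)$ may depend discontinuously on $f$.
Every exact conversion is $1$-stable, and so is least-squares fitting in a fixed linear space.

Some such condition is necessary.
Let $a\ge2$ and $0\le z_j<a$ be integers, and put $\omega=\sum_jz_ja^j$.
Then $z_j=\lfloor\omega a^{-j}\rfloor-a\lfloor\omega a^{-j-1}\rfloor$.
Taking $j=\lfloor Kx_p\rfloor$ with $K$ large shows that $4n$ floor and exponential neurons approximate every continuous additive function arbitrarily well \citep[cf.][]{shen}.

\subsection{Gradients of a Network Are Thin}\label{sec-thin}

\begin{definition}[Thin Set]
Let $U\ge1$ and $R\ge0$ be integers.
A set $V\subset\R^D$ is \emph{$(U,R)$-thin} if there is an orthogonal projection $\Pi$ of $\R^D$ with $\dim\ker\Pi\le R$ such that
\[
\dim\operatorname{span}\{(\Pi v)^{\otimes j}:v\in V\}\le\binom{U+j-1}{j}^2\qquad\text{for every }j\ge1.
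\]
\end{definition}

The case $j=1$ is parameter counting.
For large $j$ the bound is about $(eU/j)^{2j}$, which is much smaller than $U^{2j}$.
Our gain comes from this difference.

\begin{lemma}[Thin Gradients]\label{lem-thin}
Let $\mu$ be a probability measure on $\R^n$, and let $F:(-1,1)^D\to L^2(\mu)$ be Lipschitz.
Suppose that every $F(c)$ is a scalar function in $\cN_{N,R}$.
Then for almost every $c$ there is an $(N+n+1,R)$-thin set that contains $\nabla_cF(c)(x)$ for $\mu$-almost every $x$.
\end{lemma}

\begin{lemma}[Correlation Inequality]\label{lem-corr}
Let $\phi=(\phi_1,\dots,\phi_n)$, where the $\phi_p\in\R^M$ are independent random vectors with $\E\phi_p=0$, $\E\phi_p\phi_p^\top=I$ and $|\phi_p|^2\le B$.
If $V\subset\R^{nM}$ is $(U,R)$-thin, then
\[
\E\sup_{v\in V\setminus\{0\}}\frac{\langle v,\phi\rangle^2}{|v|^2}\ \le\ R+576\,U\sqrt B .
\]
\end{lemma}

The right side does not depend on $n$, whereas $\E|\phi|^2=nM$.
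So a thin set is nearly orthogonal to $\phi$ when $n$ is large, even though it may span the whole space.

\subsection{Small Networks Cannot Stably Approximate KAN}\label{sec-lower}

Let $\mu=\mu_1\times\dots\times\mu_n$ be a product probability measure on $\R^n$.
For each $p$, let $\phi_{p,1},\dots,\phi_{p,M}$ be orthonormal in $L^2(\mu_p)$, with mean zero and $\sum_i\phi_{p,i}^2\le B$.
Assign each pair $(p,i)$ to an output $q(p,i)\in\{1,\dots,m\}$, and put
\begin{equation}\label{eq-fc}
f_c(x)=\sum_{p=1}^n\sum_{i=1}^Mc_{p,i}\,\phi_{p,i}(x_p)\,\mathbf e_{q(p,i)},\qquad c\in(-1,1)^{nM},
\end{equation}
where $\mathbf e_q$ is the $q$-th unit vector.
In statements about \eqref{eq-fc}, norms are taken in $L^2(\mu)$ and $c$ is uniformly distributed.

\begin{theorem}[Direct Sum]\label{th-main}
Let $0\le\varepsilon<1$.
If a $\Lambda$-stable scheme $\Phi:\{f_c\}\to\cN_{N,R}$ satisfies $\E\|\Phi(f_c)-f_c\|^2\le\varepsilon^2\,\E\|f_c\|^2$, then
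\[
R+576\,(N+n+1)\sqrt B\ \ge\ \frac{4(1-\varepsilon)^2}{9\Lambda^2}\,nM .
\]
\end{theorem}

\begin{cor}[Lower Bound for a KAN Layer]\label{cor-kan}
Let $G\ge k+2$ and $0\le\varepsilon<1$.
If a $\Lambda$-stable scheme $\Phi:\cS_{n,m,k,G}\to\cN_{N,R}$ satisfies $\|\Phi(f)-f\|\le\varepsilon\|f\|$ for all $f$, then
\[
R+(N+n)\sqrt{mG}\ \ge\ c_k\,\frac{(1-\varepsilon)^2}{\Lambda^2}\,nmG .
\]
\end{cor}

Thus one neuron is worth $O(\sqrt{mG})$ spline coefficients, however many weights are attached to it.
Fix $k$, $\varepsilon$ and $\Lambda$.
With fixed activations, $N=\Omega(n\sqrt{mG})$ once $mG$ exceeds a constant.
For $n=m=w$, an MLP with $L\ge2$ dense hidden layers of equal width then has $\Omega(w^3G/L)$ weights, against $O(w^2G)$ for the KAN layer.
Moving the learnable splines from edges to nodes gives $R=O(NG)$, which does not change the order of the bound when $G\le m$.

The correlation inequality also applies to a network at fixed weights.
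Its \emph{tangent space} consists of the square-integrable linear combinations of its derivatives in the weights and in $\eta$.

\begin{cor}[Linearized Training]\label{cor-lin}
Let $m=1$ in \eqref{eq-fc}.
Fix a network with $N$ neurons and $R$ activation parameters, independently of $c$.
Suppose that for almost every $x$ each gate is differentiable at its argument.
Then the orthogonal projection $P$ onto the tangent space satisfies
\[
\frac{\E\|Pf_c\|^2}{\E\|f_c\|^2}\le\frac{R+576(N+n+1)\sqrt B}{nM}.
\]
\end{cor}

This limits training in the linearized regime from every starting point, whether random or pretrained.

\subsection{Powers of ReLU Attain the Bound}\label{sec-upper}

A spline can be evaluated in two levels.
The first finds which of about $\sqrt G$ blocks contains the input and retrieves the coefficients of that block.
The second evaluates about $\sqrt G$ B-splines in a local coordinate.

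\begin{lemma}[One Spline]\label{lem-one}
Let $k\ge2$.
Every $(k,G)$-spline on a uniform grid is computed exactly by a $k$-order PowerMLP with $\alpha=0$, three hidden layers and width at most $C_k\sqrt G$.
\end{lemma}

\begin{theorem}[Matching Upper Bound]\label{th-upper}
Let $k\ge2$.
Every $f\in\cS_{n,1,k,G}$ is computed exactly by a $k$-order PowerMLP with $\alpha=0$, three hidden layers and at most $C_kn\sqrt G$ neurons.
For $G\ge k+2$, every $f\in\cS_{n,m,k,G}$ is computed exactly by a network with activation $\sigma_k$, skip connections and at most $C_k(n\sqrt{mG}+m)$ neurons.
\end{theorem}

Exact conversion is $1$-stable.
So for $k\ge2$ and $m\le n^2G$, the order $n\sqrt{mG}$ in Corollary \ref{cor-kan} cannot be improved.

\subsection{Lower Bounds without Stability}\label{sec-exact}

\begin{theorem}[Exact and Limiting Representation]\label{th-exact}
For each $p$, let $\phi_{p,1},\dots,\phi_{p,M}$ be linearly independent functions on $[0,1]$.
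Let $g_0:[0,1]^n\to\R$ be arbitrary, and put $g_c=g_0+\sum_{p,i}c_{p,i}\phi_{p,i}(x_p)$.
If
\[
N<n\sqrt M/e-2n,
\]
then the following hold for almost every $c\in\R^{nM}$.
\begin{enumerate}
\item[(a)] $g_c\notin\cN_{N,0}$.
\item[(b)] If the dictionary is finite and definable in an o-minimal expansion of the real field, then $g_c$ has positive uniform distance from $\cN_{N,0}$.
\end{enumerate}
\end{theorem}

Part (b) covers PowerMLP, since the real exponential field is o-minimal \citep{wilkie}.
We record two applications.

First, fix the grids of a KAN layer.
Suppose that for each input, the knots $t_0,\dots,t_{G-1}$ of its $m$ edges are $mG$ distinct points of $[0,1)$.
This holds for $\cS_{n,m,k,G}$, and for suitable arbitrarily small perturbations of a shared grid.
B-splines with distinct left endpoints in $[0,1)$ are linearly independent on $[0,1]$.
So the theorem applies to the sum of the outputs with $M=mG$, with all other terms placed in $g_0$.

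Second, take $\phi_{p,i}(x)=x^i$ and product gates, each of which counts as two neurons.
Evaluating $n$ generic real polynomials of degree $M$ in $n$ separate variables then takes at least $n\sqrt M/(2e)-n$ multiplications, even if linear operations are free and only the sum is required.
For large $M$, running the algorithm of \citet{ps} $n$ times is therefore optimal up to a constant.

\subsection{FLOPs: Comparison at Equal Accuracy}\label{sec-flops}

For $s>0$, let $C^s$ be the H\"older space of functions whose derivative of order $r=\lceil s\rceil-1$ is $(s-r)$-H\"older.
Define the additive class
\[
\cH_{n,s}=\Big\{\frac1{\sqrt n}\sum_{p=1}^ng_p(x_p):\ \|g_p\|_{C^s[0,1]}\le1\Big\}.
\]
The normalization keeps the variance at most $1$.

\begin{theorem}[Optimal Stable Rate]\label{th-rate}
Let $N\ge n$ and $\Lambda\ge1$.
Every $\Lambda$-stable scheme $\Phi:\cH_{n,s}\to\cN_{N,0}$ satisfies
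\[
\sup_{f\in\cH_{n,s}}\|\Phi(f)-f\|\ \ge\ c_s\Big(\frac{n}{\Lambda^2N}\Big)^{2s}.
\]
For $k\ge\max(2,s-1)$, there is a $1$-stable scheme with error at most $C_{s,k}(n/N)^{2s}$ that uses $k$-order PowerMLPs with three hidden layers and at most $N$ neurons.
\end{theorem}

In the accounting of \citet{qiu}, a KAN layer costs $O_k(d_{in}d_{out}G)$ FLOPs, and a dense PowerMLP layer costs at least $4d_{in}d_{out}$.

\begin{cor}[FLOPs]\label{cor-flops}
Fix $s>0$, $\Lambda\ge1$ and $k\ge\max(2,s-1)$.
Let $0<\varepsilon\le\varepsilon_0(s,\Lambda)$, and consider $\Lambda$-stable schemes with error at most $\varepsilon$ on $\cH_{n,s}$.
A one-layer KAN achieves this with $O(n\varepsilon^{-1/s})$ parameters and FLOPs.
A PowerMLP with $L\ge2$ dense hidden layers of equal width needs $\Omega(n^2\varepsilon^{-1/s}/L)$ of each, and $O(n^2\varepsilon^{-1/s})$ suffice for $L=3$.
\end{cor}

At equal parameter count and fixed order, PowerMLP saves a constant factor in FLOPs.
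In the setting of Corollary \ref{cor-flops}, it loses a factor of order $n/L$ at equal accuracy.

\section{Conclusion}

We determined how many neurons are needed to approximate smooth additive functions stably, and the same for a family of KAN layers.
In both cases the cost of $n$ inputs is, up to a constant, $n$ times the cost of one.
The lower bounds hold at all depths and for all piecewise analytic activations, and powers of ReLU attain them.
In this sense PowerMLP is an optimal replacement for a one-output KAN layer, although no dense MLP of bounded depth and equal width is as cheap as the KAN when $n$ and $G$ are large.

\medskip\noindent{\bf Limitations and Future Work.}
The results are asymptotic, the constants are large, and we report no experiments.
The bound at constant error assumes stability, and we do not prove that gradient descent is stable outside the linearized regime.
Theorem \ref{th-exact}(b) removes this assumption but gives no explicit accuracy.
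The FLOPs comparison concerns dense layers of equal width, and a sparse MLP avoids the loss.
For $m>1$, our bound uses different grids on different edges.
When all edges share one grid, the optimal dependence on $m$ remains open.

\begin{thebibliography}{99}
\bibitem[Adler and Shavit(2024)]{adler} M. Adler and N. Shavit. On the complexity of neural computation in superposition. arXiv:2409.15318, 2024.
\bibitem[Bartlett et~al.(2019)]{bartlett} P. Bartlett, N. Harvey, C. Liaw and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. \emph{JMLR} 20, 2019.
\bibitem[Baur and Strassen(1983)]{bs} W. Baur and V. Strassen. The complexity of partial derivatives. \emph{Theoret. Comput. Sci.} 22, 1983.
\bibitem[B\"urgisser et~al.(1997)]{bcs} P. B\"urgisser, M. Clausen and M. A. Shokrollahi. \emph{Algebraic Complexity Theory}. Springer, 1997.
\bibitem[Cohen et~al.(2022)]{cohen} A. Cohen, R. DeVore, G. Petrova and P. Wojtaszczyk. Optimal stable nonlinear approximation. \emph{Found. Comput. Math.} 22, 2022.
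\bibitem[Daubechies et~al.(2022)]{daub} I. Daubechies, R. DeVore, S. Foucart, B. Hanin and G. Petrova. Nonlinear approximation and (deep) ReLU networks. \emph{Constr. Approx.} 55, 2022.
\bibitem[de~Boor(1978)]{deboor} C. de Boor. \emph{A Practical Guide to Splines}. Springer, 1978.
\bibitem[DeVore et~al.(1989)]{dhm} R. DeVore, R. Howard and C. Micchelli. Optimal nonlinear approximation. \emph{Manuscripta Math.} 63, 1989.
\bibitem[Evans and Gariepy(2015)]{eg} L. C. Evans and R. F. Gariepy. \emph{Measure Theory and Fine Properties of Functions}. Revised edition, CRC Press, 2015.
\bibitem[Liu et~al.(2024)]{liu} Z. Liu et al. KAN: Kolmogorov-Arnold networks. arXiv:2404.19756, 2024.
\bibitem[Nagler(2026)]{nagler} T. Nagler. Optimal approximation of smooth functions by ReLU neural networks. arXiv:2610.22693, 2026.
\bibitem[Ni et~al.(2026)]{ni} Y. Ni, Y. Guo, J. Luo, W. Wu and L. Huang. Kolmogorov-Arnold networks: curse of dimensionality and structural bias. arXiv:2610.21480, 2026.
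\bibitem[Paterson and Stockmeyer(1973)]{ps} M. Paterson and L. Stockmeyer. On the number of nonscalar multiplications necessary to evaluate polynomials. \emph{SIAM J. Comput.} 2, 1973.
\bibitem[Qiu et~al.(2024)]{qiu} R. Qiu, Y. Miao, S. Wang, L. Yu, Y. Zhu and X.-S. Gao. PowerMLP: an efficient version of KAN. arXiv:2412.13571, 2024.
\bibitem[Raz(2010)]{raz} R. Raz. Elusive functions and lower bounds for arithmetic circuits. \emph{Theory of Computing} 6, 2010.
\bibitem[Shen et~al.(2021)]{shen} Z. Shen, H. Yang and S. Zhang. Neural network approximation: three hidden layers are enough. \emph{Neural Networks} 141, 2021.
\bibitem[Shoup and Smolensky(1997)]{ss} V. Shoup and R. Smolensky. Lower bounds for polynomial evaluation and interpolation problems. \emph{Comput. Complexity} 6, 1997.
\bibitem[Stein(1981)]{stein} C. Stein. Estimation of the mean of a multivariate normal distribution. \emph{Ann. Statist.} 9, 1981.
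\bibitem[Su and Liu(2026)]{su} Y. Su and Y. Liu. Tight asymptotic bounds on the maximum number of linear regions of piecewise-linear Kolmogorov-Arnold networks. arXiv:2611.07973, 2026.
\bibitem[van~den Dries(1998)]{vdd} L. van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.
\bibitem[Wang et~al.(2025)]{wang} Y. Wang, J. W. Siegel, Z. Liu and T. Y. Hou. On the expressiveness and spectral bias of KANs. \emph{ICLR}, 2025. arXiv:2410.01803.
\bibitem[Wilkie(1996)]{wilkie} A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. \emph{J. Amer. Math. Soc.} 9, 1996.
\bibitem[Yu et~al.(2024)]{yu} R. Yu, W. Yu and X. Wang. KAN or MLP: a fairer comparison. arXiv:2407.16674, 2024.
\end{thebibliography}

\appendix
\section{Proofs of Section \ref{sec-main}}

\subsection{Proofs of Section \ref{sec-thin}}

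We use three properties of $(U,R)$-thin sets.

\begin{itemize}
\item[(T1)] \emph{If $Q:\R^U\times\R^U\to\R^D$ is bilinear and $W$ is a subspace of dimension at most $R$, then every subset of $Q(\R^U,\R^U)+W$ is thin.}
Take $\ker\Pi=W$.
The tensor $(\Pi Q(\delta,h))^{\otimes j}$ is a linear function of $\delta^{\otimes j}\otimes h^{\otimes j}$, and the symmetric $j$-tensors on $\R^U$ have dimension $\binom{U+j-1}{j}$.

\item[(T2)] \emph{The image of a thin set under a linear map $\tau:\R^D\to\R^D$ is thin.}
The orthogonal projection $\Pi'$ with kernel $\tau(\ker\Pi)$ satisfies $\Pi'\tau=\Pi'\tau\Pi$.
So $(\Pi'\tau v)^{\otimes j}$ is a linear function of $(\Pi v)^{\otimes j}$.

\item[(T3)] \emph{The thin $\ell$-tuples form a closed set. If all initial segments of a sequence are thin, then the closure of the sequence is thin.}
The admissible projections form a compact set, and each dimension bound is a closed condition jointly in $\Pi$ and in finitely many vectors.
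For the second claim, the projections that work for successive initial segments form a decreasing sequence of nonempty compact sets.
\end{itemize}

Next we describe the values of networks at $\ell$ points $\bx=(x^1,\dots,x^\ell)$.
Choose a scalar-output architecture with at most $N$ neurons.
For each $r\le\ell$ and each gate, choose a branch to be used at $x^r$.
The vector of outputs is then an analytic map $\Psi(\theta,\bx)\in\R^\ell$ on an open set, where $\theta$ lists the affine weights and $\eta$.
There are countably many such maps.
Let $\cM$ be the union over all of them of the sets of pairs $(\bx,\Psi(\theta,\bx))$.
It is $\sigma$-compact, hence Borel.
Its slice $\cM_\bx\subset\R^\ell$ contains $(f(x^1),\dots,f(x^\ell))$ for every scalar $f\in\cN_{N,R}$.

\begin{lemma}[Finite Samples]\label{lem-finite}
Fix $\bx$, an open set $\Omega\subset\R^D$ and $F=(F_1,\dots,F_\ell)\in W^{1,2}_{\rm loc}(\Omega;\R^\ell)$.
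For almost every $c$ with $F(c)\in\cM_\bx$, the set $\{\nabla F_1(c),\dots,\nabla F_\ell(c)\}$ is $(N+n+1,R)$-thin.
\end{lemma}

\begin{proof}
By countability, it suffices to treat the image of one map $\Psi=\Psi(\cdot,\bx)$.

\textbf{Step 1: Covering by manifolds.}
We claim that this image is covered by countably many embedded smooth submanifolds $\Sigma\subset\R^\ell$, each tangent space of which lies in $\operatorname{im}D\Psi(\theta)$ for some $\theta$.
We prove the claim for $\Psi(X)$, where $X$ is any connected analytic submanifold of the domain, by induction on $\dim X$.
It is clear if $\Psi|_X$ is constant.
Otherwise, on the open set where $\Psi|_X$ has maximal rank, it follows from the constant rank theorem.
The rest of $X$ is locally the zero set of an analytic function $g\not\equiv0$, namely a sum of squared minors.
At each zero of $g$, some partial derivative $\partial^\nu g$ vanishes and has nonzero gradient.
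So the rest is covered by countably many connected analytic hypersurfaces of $X$, and the induction hypothesis applies to them.

\textbf{Step 2: Derivatives are tangent.}
After subdividing $\Sigma$, we may choose a smooth, compactly supported, vector-valued $g$ with $g(y)=0$ and $\ker Dg(y)=T_y\Sigma$ for all $y\in\Sigma$.
Sobolev functions obey the chain rule, and their gradients vanish almost everywhere on their zero sets \citep[Section 4.2]{eg}.
Applied to $g\circ F$, this gives $\partial_iF(c)\in T_{F(c)}\Sigma$ for all $i$, at almost every $c$ with $F(c)\in\Sigma$.
At such a $c$ there are $\theta$ and a matrix $J$, both independent of $r$, with
\begin{equation}\label{eq-J}
\nabla F_r(c)=J\,\nabla_\theta\Psi_r(\theta),\qquad 1\le r\le\ell.
\end{equation}

\textbf{Step 3: Backpropagation.}
Let $h^r$ list the constant $1$, the input $x^r$ and all gate outputs at $x^r$.
The network has at most $N+1$ affine forms $z_i=\sum_j\omega_{ij}h_j$, the last being its output.
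Let $\delta^r_i$ be the derivative of $\Psi_r$ in the bias of $z_i$.
By the chain rule, $\partial\Psi_r/\partial\omega_{ij}=\delta^r_ih^r_j$ for every weight that is present.
Pad $\delta^r$ and $h^r$ with zeros to length $N+n+1$.
Then \eqref{eq-J} gives $\nabla F_r(c)\in Q(\delta^r,h^r)+W$, where $Q$ is bilinear and $W$ is spanned by the $R$ columns of $J$ that belong to $\eta$.
Now apply (T1).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem-thin} (Thin Gradients)]
Let $\Omega=(-1,1)^D$.
The map $F$ lies in $W^{1,2}(\Omega;L^2(\mu))=L^2(\mu;W^{1,2}(\Omega))$.
So it has a jointly measurable representative $F(c,x)$ that is Sobolev in $c$ for almost every $x$.
Write $v_c(x)=\nabla_cF(c,x)$.

Fix $\ell$.
For almost every $c$, we have $(F(c,x^r))_{r\le\ell}\in\cM_\bx$ for $\mu^\ell$-almost every $\bx$.
Since $\cM$ is Borel, Fubini's theorem lets us exchange $c$ and $\bx$.
By Lemma \ref{lem-finite}, $\{v_c(x^1),\dots,v_c(x^\ell)\}$ is thin for almost every $(c,\bx)$.
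This event is measurable by (T3).

Hence for almost every $c$, an independent sample $x^1,x^2,\dots$ from $\mu$ almost surely gives a sequence $v_c(x^r)$ whose initial segments are all thin.
Its closure is thin by (T3), and it almost surely contains the support of the law of $v_c$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem-corr} (Correlation Inequality)]
Let $Z$ be the supremum of $|\langle v,\phi\rangle|$ over the unit vectors $v$ that are multiples of elements of $\Pi V$, or $0$ if there are none.
For $v\in V$, the Cauchy-Schwarz inequality gives
\[
\langle v,\phi\rangle^2\le\big(|(I-\Pi)v|\,|(I-\Pi)\phi|+|\Pi v|\,Z\big)^2\le|v|^2\big(|(I-\Pi)\phi|^2+Z^2\big).
\]
Since $\phi$ has identity covariance, $\E|(I-\Pi)\phi|^2\le R$.
It remains to prove $\E Z^2\le576U\sqrt B$.
Below, $v=(v_1,\dots,v_n)$ ranges over the unit vectors in the definition of $Z$, and $a_p=\langle v_p,\phi_p\rangle$.
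Note that $\sum_pa_p^2\le B$ and $B\ge M\ge1$.

\textbf{Step 1: Symmetric polynomials.}
For $1\le j\le n$ define
\[
T_j(v)=\Big(\bigotimes_{p\in I}v_p\Big)_{I\subset\{1,\dots,n\},\ |I|=j}.
\]
This is a linear function of $v^{\otimes j}$.
So the vectors $T_j(v)$ span a fixed space of dimension at most $\binom{U+j-1}{j}^2$.
Let $Y_j$ be the length of the projection of $T_j(\phi)$ onto this space, and put $Y_0=1$.
By independence and the moment conditions, the coordinates of $T_j(\phi)$ are orthonormal random variables.
Therefore
\begin{equation}\label{eq-Y}
\E Y_j^2\le\binom{U+j-1}{j}^2.
\end{equation}
The $j$-th elementary symmetric polynomial of $a_1,\dots,a_n$ equals $\langle T_j(v),T_j(\phi)\rangle$.
Moreover, $|T_j(v)|^2=\sum_{|I|=j}\prod_{p\in I}|v_p|^2\le1/j!$.
It follows that for every $v$ and every $z\ge0$,
\begin{equation}\label{eq-prod}
\Big|\prod_{p=1}^n(1+a_pz)\Big|\le\sum_{j=0}^n\frac{z^jY_j}{\sqrt{j!}}.
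\end{equation}

If $U\le\sqrt B$, then $\E Z^2\le\E Y_1^2\le U^2\le U\sqrt B$ and we are done.
Otherwise put
\[
t=U/\sqrt B>1,\qquad z_0=\tfrac12\sqrt{t/B},
\]
and let $Y$ be the right side of \eqref{eq-prod} at $z=z_0$.

\textbf{Step 2: An upper bound for the product.}
From $t^j/j!\le e^t$ we get $z_0^j/\sqrt{j!}\le e^{t/2}(2\sqrt B)^{-j}$.
Using \eqref{eq-Y}, and $(1-u)^{-1}\le e^{2u}$ for $0\le u\le\frac12$, we obtain
\begin{equation}\label{eq-EY}
\E Y\le e^{t/2}\sum_{j\ge0}\binom{U+j-1}{j}(2\sqrt B)^{-j}
=e^{t/2}\Big(1-\frac1{2\sqrt B}\Big)^{-U}\le e^{3t/2}.
\end{equation}

\textbf{Step 3: A lower bound for the product.}
Fix $v$ and let $S=\sum_pa_p$.
Replacing $v$ by $-v$, we may assume $S\ge0$.
Call $p$ \emph{large} if $a_p^2>B/t$, and \emph{small} otherwise.
Fewer than $t$ indices are large, so $|\sum_{p\text{ large}}a_p|\le\sqrt{tB}$.

Let $z\in[z_0/2,z_0]$.
For small $p$ we have $|a_pz|\le\frac12$.
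Since $1+u\ge e^{u-u^2}$ for $|u|\le\frac12$,
\[
\prod_{p\text{ small}}(1+a_pz)\ge\exp\big(zS-z\sqrt{tB}-z^2B\big)\ge\exp\big(z_0S/2-3t/4\big).
\]
The polynomial $g(z)=\prod_{p\text{ large}}(1+a_pz)$ has degree less than $t$ and satisfies $g(0)=1$.
By the extremal property of Chebyshev polynomials, a real polynomial of degree $r$ that is bounded by $1$ on $[-1,1]$ is bounded by $(3+2\sqrt2)^r\le6^r$ at $-3$.
The increasing affine map from $[z_0/2,z_0]$ onto $[-1,1]$ sends $0$ to $-3$.
Hence $|g(z)|\ge6^{-t}$ for some $z\in[z_0/2,z_0]$.
Applying \eqref{eq-prod} at this $z$, and then taking the supremum over $v$, gives
\begin{equation}\label{eq-Z}
e^{z_0Z/2}\le6^te^{3t/4}\,Y.
\end{equation}

\textbf{Step 4: The second moment.}
Put $X=z_0Z/2\ge0$.
By \eqref{eq-EY} and \eqref{eq-Z}, $\E e^X\le e^{5t}$.
The function $\log^2$ is concave on $[e,\infty)$, so Jensen's inequality gives $\E(X+1)^2\le(5t+1)^2\le36t^2$.
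Thus
\[
\E Z^2\le\frac{4}{z_0^2}\cdot36t^2=576\,tB=576\,U\sqrt B.\qedhere
\]
\end{proof}

\subsection{Proofs of Section \ref{sec-lower}}

Put $D=nM$ and $K=R+576(N+n+1)\sqrt B$.
We write $\nu$ for a pair $(p,i)$, and set $\phi(x)=(\phi_{p,i}(x_p))_{p,i}$.
For $x\sim\mu$, this vector satisfies the hypotheses of Lemma \ref{lem-corr}.

\begin{proof}[Proof of Theorem \ref{th-main} (Direct Sum)]
The functions in \eqref{eq-fc} are orthonormal.
So $F(c)=\Phi(f_c)$ is $\Lambda$-Lipschitz in $c$, and $\E\|f_c\|^2=D/3$.
The accuracy hypothesis and the Cauchy-Schwarz inequality give
\begin{equation}\label{eq-low}
\E\langle f_c,F(c)\rangle\ge(1-\varepsilon)D/3.
\end{equation}

Let $\tau_\nu=(1-c_\nu^2)/2\le\frac12$.
For Lipschitz $g$, integration by parts gives $\E[c_\nu g]=\E[\tau_\nu\partial_\nu g]$.
Hence
\[
\E\langle f_c,F(c)\rangle=\E_c\E_x\sum_\nu\tau_\nu\,\phi_\nu(x)\,\partial_\nu F_{q(\nu)}(c,x).
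\]
Let $y$ be uniform on $\{-1,1\}^m$.
Then $\partial_\nu F_{q(\nu)}=\E_y[y_{q(\nu)}\,\partial_\nu(y\cdot F)]$.
So the last display equals $\E_{y,c,x}\langle v,\phi\rangle$, where
\[
v_\nu=\tau_\nu\,y_{q(\nu)}\,\partial_\nu(y\cdot F).
\]
For each $y$, the scalar function $y\cdot F(c)$ lies in $\cN_{N,R}$.
By Lemma \ref{lem-thin} and (T2), for almost every $c$ the vector $v$ lies almost surely in an $(N+n+1,R)$-thin set that does not depend on $x$.
Lemma \ref{lem-corr} then gives $\E_x\langle v,\phi\rangle\le(K\,\E_x|v|^2)^{1/2}$.
Also,
\[
\E_{y,c,x}|v|^2\le\tfrac14\,\E_c\sum_\nu\|\partial_\nu F(c)\|^2\le\tfrac14\Lambda^2D.
\]
Therefore $\E\langle f_c,F(c)\rangle\le\frac12\Lambda\sqrt{KD}$.
Comparison with \eqref{eq-low} yields $K\ge4(1-\varepsilon)^2D/(9\Lambda^2)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor-kan} (Lower Bound for a KAN Layer)]
Let $\psi(u)$ be the multiple of $\beta_k(u)-\beta_k(u-1)$ with unit norm in $L^2(\R)$.
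It has integral zero and support $[0,k+2]$.
For $1\le q\le m$ and $0\le j<\lfloor G/(k+2)\rfloor$, assign to output $q$ the function
\[
\sqrt{mG}\ \psi\big(mGx_p-(q-1)G-(k+2)j\big).
\]
It is a spline on the grid of edge $(q,p)$, supported in $[(q-1)/m,q/m]$.
For fixed $p$, the supports have disjoint interiors.
So these functions satisfy the hypotheses of Theorem \ref{th-main} with
\[
M=m\Big\lfloor\frac G{k+2}\Big\rfloor\ge\frac{mG}{2(k+2)},\qquad B=mG\,\|\psi\|_\infty^2,
\]
and every $f_c$ lies in $\cS_{n,m,k,G}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor-lin} (Linearized Training)]
Let $v_\nu=P\phi_\nu$.
Each $v_\nu$ is a fixed linear combination of the derivatives of the network in its parameters.
As in Step 3 of Lemma \ref{lem-finite}, $v(x)$ lies almost surely in an $(N+n+1,R)$-thin set.
Since $P$ is an orthogonal projection, Lemma \ref{lem-corr} gives
\[
\E_x|v|^2=\E_x\langle v,\phi\rangle\le(K\,\E_x|v|^2)^{1/2}.
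\]
Hence $\E\|Pf_c\|^2=\frac13\E_x|v|^2\le K/3$, while $\E\|f_c\|^2=D/3$.
\end{proof}

\subsection{Proofs of Section \ref{sec-upper}}

We have $u^k=\sigma_k(u)+(-1)^k\sigma_k(-u)$, and $k+1$ distinct translates of $u^k$ span the polynomials of degree at most $k$.
So for $k\ge2$, one layer of $O(k)$ neurons can copy a number, square it, or multiply two numbers.

\begin{proof}[Proof of Lemma \ref{lem-one} (One Spline)]
Let $A=\max(k,\lceil\sqrt{G+k}\rceil)$.
After an affine change of variable and padding with zero coefficients, the spline is
\[
\sum_{i=0}^{A-1}g_i(u),\qquad g_i(u)=\sum_{l=0}^{A-1}c_{Ai+l}\,\beta_k(u-Ai-l).
\]
The block $g_i$ is supported in $[Ai,A(i+2)]$.
The function
\[
H(u)=\frac1{k!}\sum_{j=0}^k(-1)^j\binom kj\sigma_k(ku-j)
\]
equals $0$ for $u\le0$ and $1$ for $u\ge1$.
Put $H_i(u)=H(u/A-i)$.
For $\rho\in\{0,\dots,4\}$, let $I_\rho=\{0\le i<A:i\equiv\rho\bmod5\}$ and define
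\[
C_{\rho,l}=\sum_{i\in I_\rho}c_{Ai+l}\,(H_{i-1}-H_{i+2}),\qquad
y_\rho=u-A\rho-5A\sum_{i\in I_\rho}H_{i+3}.
\]
The window $H_{i-1}-H_{i+2}$ equals $1$ on the support of $g_i$ and vanishes outside $[A(i-1),A(i+3)]$.
These intervals are disjoint for $i\in I_\rho$, and on the $i$-th one we have $y_\rho=u-Ai$.
Consequently, for all real $u$,
\[
\sum_{i\in I_\rho}g_i(u)=\sum_{l=0}^{A-1}C_{\rho,l}(u)\,\beta_k\big(y_\rho(u)-l\big).
\]

The first hidden layer computes all the $H_i$ and copies $u$.
The $C_{\rho,l}$ and $y_\rho$ are affine functions of its outputs.
The second layer copies the $C_{\rho,l}$ and computes $\sigma_k(y_\rho-l)$ for $0\le l\le A+k$, which gives the B-splines by \eqref{eq-card}.
The third layer forms the $5A$ products.
Each layer has $O(kA)$ neurons.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-upper} (Matching Upper Bound)]
For $m=1$, run $n$ copies of Lemma \ref{lem-one} in parallel.

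For general $m$, every edge function is a spline on the uniform $(k,mG)$-grid on $[0,1]$.
We treat the four residue classes of $q$ modulo $4$ separately.
Let $I$ be one of them.
The function on edge $(q,p)$ is supported in
\[
J_q=\Big[\frac{(q-1)G-k}{mG},\ \frac{qG+k}{mG}\Big].
\]
For $q\in I$, these intervals are separated by at least $3G-2k>k+1$ grid steps.
So the support of each B-spline meets at most one of them.
Give the B-spline the coefficient $q$ if its support meets $J_q$, and $0$ otherwise.
This defines a spline $\kappa$ that equals $q$ on $J_q\cap[0,1]$ for each $q\in I$.

By Lemma \ref{lem-one}, $O_k(n\sqrt{mG})$ neurons compute $a_p=\sum_{q\in I}\mathrm{spline}_{q,p}(x_p)$ and $\kappa_p=\kappa(x_p)$ for all $p$.
These numbers satisfy
\[
\sum_{p=1}^na_p\kappa_p^{\,j}=\sum_{q\in I}q^jf_q(x),\qquad0\le j<m.
\]
By Vandermonde inversion, the outputs $f_q$ with $q\in I$ are fixed linear combinations of the left sides.
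The left sides are the first $m$ Taylor coefficients of $\sum_pa_p/(1-\kappa_pz)$.

By evaluation and interpolation, polynomials of degree $r$ are multiplied with $2r+1$ scalar products.
By Newton iteration, a power series with constant term $1$ is inverted modulo $z^m$ with $O(m)$ products \citep[Chapter 2]{bcs}.
Add the $n$ fractions along a binary tree, keeping numerators and denominators modulo $z^m$.
Level $j$ of the tree uses $O(n2^{-j}\min(2^j,m))$ products, for a total of $O(n\log(2m))=O(n\sqrt m)$.
The final division uses $O(m)$ more.
Each product costs $O(k)$ neurons.
\end{proof}

\subsection{Proofs of Section \ref{sec-exact}}

\begin{proof}[Proof of Theorem \ref{th-exact} (Exact and Limiting Representation)]
For each $p$, choose $M$ points at which the vectors $\phi_p=(\phi_{p,i})_{i\le M}$ are linearly independent.
Let $\bx$ be the product grid, which has $\ell=M^n$ points, and let $F(c)=(g_c(x^r))_{r\le\ell}$.
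This map is affine, with $\nabla F_r=(\phi_1(x^r_1),\dots,\phi_n(x^r_n))$.

The $M^n$ tensors $\bigotimes_p\phi_p(x^r_p)$ are linearly independent.
They are the images of the tensors $(\nabla F_r)^{\otimes n}$ under one linear map.
If the set of gradients were $(N+n+1,0)$-thin, we would have
\[
M^n\le\binom{N+2n}{n}^2\le\Big(\frac{e(N+2n)}n\Big)^{2n},
\]
contrary to the hypothesis.
So it is not thin.
By Lemma \ref{lem-finite}, $F(c)\notin\cM_\bx$ for almost every $c$, which proves (a).

For (b) we use four standard properties of o-minimal expansions of the real field \citep[Chapters 3, 6 and 7]{vdd}.
A definable set is null or has interior.
A definable family of nonempty sets has a definable selection.
A definable function on a box is $C^1$ on an open subset of full measure.
In a definable family of univariate functions, each member is continuous and monotone on each of a uniformly bounded number of intervals, which cover all but finitely many points of its domain.

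There are now finitely many architectures.
So the set $\cM^0\subset\cM_\bx$ of value vectors of scalar functions in $\cN_{N,0}$ is definable.
Suppose that $F(c)$ lies in the closure of $\cM^0$ for a non-null set of $c$.
Then it does so for all $c$ in a bounded open box $\Omega$.
Choose $F^\varepsilon(c)\in\cM^0$, definably in $(\varepsilon,c)$, with $|F^\varepsilon(c)-F(c)|\le\varepsilon$.
On each axis-parallel segment, each coordinate of $F^\varepsilon-F$ has a bounded number of monotone pieces, uniformly in $\varepsilon$.
Hence
\[
\int_\Omega|\nabla F^\varepsilon-\nabla F|\,dc=O(\varepsilon).
\]
By Lemma \ref{lem-finite}, applied on the open set where $F^\varepsilon$ is $C^1$, the tuple $(\nabla F^\varepsilon_r(c))_r$ is thin for almost every $c$.
So the constant tuple $(\nabla F_r)_r$ is a limit of thin tuples, and is thin by (T3).
This is a contradiction.
Thus for almost every $c$, the vector $F(c)$ has positive distance from $\cM^0$, which proves (b).
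\end{proof}

\subsection{Proofs of Section \ref{sec-flops}}

\begin{proof}[Proof of Theorem \ref{th-rate} (Optimal Stable Rate)]
\textbf{Step 1: Lower bound.}
Fix $\psi\in C_c^\infty(0,1)$ with $\int\psi=0$ and $\int\psi^2=1$.
In \eqref{eq-fc}, take $m=1$ and $\phi_{p,i}(x)=\sqrt M\psi(Mx-i+1)$, so that $B=M\|\psi\|_\infty^2$.
The supports are disjoint, so $\|\sum_ic_{p,i}\phi_{p,i}\|_{C^s}\le C_sM^{s+1/2}$.
Hence $\lambda f_c\in\cH_{n,s}$ for $\lambda=C_s^{-1}n^{-1/2}M^{-s-1/2}$.
The scheme $f_c\mapsto\lambda^{-1}\Phi(\lambda f_c)$ is $\Lambda$-stable and takes values in $\cN_{N,0}$.

Suppose that the error of $\Phi$ is at most $\frac12\lambda\sqrt{nM/3}=M^{-s}/(2\sqrt3\,C_s)$.
Theorem \ref{th-main} with $\varepsilon=\frac12$, together with $N+n+1\le3N$, gives
\[
1728\,N\|\psi\|_\infty\sqrt M\ge\frac{nM}{9\Lambda^2},\qquad\text{that is,}\qquad M\le C\Big(\frac{\Lambda^2N}n\Big)^2
\]
for an absolute constant $C$.
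Choose $M=\lfloor C(\Lambda^2N/n)^2\rfloor+1$, which is at most $(C+1)(\Lambda^2N/n)^2$.
For this $M$ the supposition fails, and the lower bound follows.

\textbf{Step 2: Upper bound.}
Let $P$ be the orthogonal projection onto $\cS_{n,1,k,G}$, and let $P_1$ be its univariate version.
Constants are splines on $[0,1]$, so each residual $g_p-P_1g_p$ has mean zero.
It is therefore orthogonal to all functions of the other variables.
Thus for $f\in\cH_{n,s}$,
\begin{equation}\label{eq-jackson}
\|f-Pf\|^2=\frac1n\sum_{p=1}^n\|g_p-P_1g_p\|^2\le C_{s,k}^2G^{-2s}.
\end{equation}
Here we used the classical estimate that uniform splines of degree $k\ge s-1$ approximate the unit ball of $C^s$ with error $O(G^{-s})$ \citep{deboor}.
The map $P$ is $1$-Lipschitz, and Theorem \ref{th-upper} computes $Pf$ with at most $C_kn\sqrt G$ neurons.
If $N\ge C_kn$, take $G=\lfloor(N/(C_kn))^2\rfloor$.
Otherwise, map $f$ to its mean.
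This is $1$-stable and has error at most $1\le C_k^{2s}(n/N)^{2s}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor-flops} (FLOPs)]
By \eqref{eq-jackson}, a KAN layer with $G=O(\varepsilon^{-1/s})$ suffices.
Theorem \ref{th-upper} converts it into a PowerMLP with three hidden layers of width $O(n\sqrt G)$.
This gives both upper bounds.

For a PowerMLP with $L$ hidden layers of width $w$, Theorem \ref{th-rate} gives
\[
2Lw+n\ge n\Lambda^{-2}(c_s/\varepsilon)^{1/(2s)}.
\]
If $\varepsilon\le c_s(2\Lambda^2)^{-2s}$, the right side is at least $2n$, so $Lw=\Omega(n\varepsilon^{-1/(2s)})$.
The numbers of weights and of FLOPs are both at least $(L-1)w^2\ge(Lw)^2/(2L)$.
\end{proof}

\end{document}
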